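# NEAREST NEIGHBOR DISCRIMINATION IN BANACH SPACES: CONSISTENCY FOR FINITE-ENERGY SIGNALS IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An observation $Z$ has been drawn from one of two distributions $F$ and $G$, and we are to say which. If $F$ and $G$ are known, with densities $f$ and $g$ relative to $F+G$, one uses the likelihood ratio procedure $L(c)$, which chooses $F$ when $f(Z)>c\,g(Z)$.

For the case in which only samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$ are at hand, Fix and Hodges [1] proposed the following. Find the $k$ points of the pooled sample nearest to $Z$. If $M$ of them are $X$'s and $N$ are $Y$'s, choose $F$ when
$$M/m>c\,N/n .$$
We call this the *nearest neighbor procedure*. The question is whether it agrees with $L(c)$ in the limit. Three situations should be kept apart:

(i) the sample space is finite-dimensional;

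(ii) it is infinite-dimensional, and $F$ and $G$ are arbitrary;

(iii) it is infinite-dimensional, and each observation is a signal disturbed by Gaussian noise.

Situation (i) is well understood. Consistency was proved in [1] under continuity assumptions, and by Stone [2] under none. Stone's proof rests on a covering lemma whose constant grows exponentially with the dimension. No procedure is consistent uniformly over all $F$ and $G$ [3].

In situation (ii) the procedure can fail. Preiss [4] found a Gaussian measure on Hilbert space for which Lebesgue's density theorem is false, and Cérou and Guyader [5] drew the statistical consequence; a stronger example is in [6]. Among complete separable metric spaces, the procedure is universally consistent precisely in those of sigma-finite Nagata dimension [7]. Differentiation theorems for Gaussian measures on Hilbert space hold under severe restrictions on the covariance [8], and some spectral restriction is unavoidable [9]. The usual remedy has been to change the procedure [10], [11].

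Situation (iii) is the classical model for curves. Here
$$F=P*\gamma,\qquad G=Q*\gamma ,$$
where $\gamma$ is the law of the noise, and $P$ and $Q$ are the laws of the signal in the two populations. The familiar example is $Z(t)=S(t)+W(t)$, $0\le t\le1$, with $W$ a Brownian motion and $S$ an independent random function such that $S(0)=0$ and the energy $\int S'(t)^2dt$ is finite. Baíllo, Cuevas and Cuesta-Albertos [12], [13] proved consistency for certain pairs of Gaussian processes by checking that the likelihood ratio is continuous in the uniform norm. Continuity, however, can fail even for a single fixed signal, and a density theorem for $\gamma$ is in general not available to replace it. We know of no published general result even for two normal populations with a common covariance, the case for which the linear discriminant function was devised.

The present paper treats (iii). The sample space is any separable Banach space. The noise is any Gaussian vector of full support, independent of the signal and of the same law in both populations. As in [1], $k\to\infty$, $k/(m+n)\to0$, and $m/n$ stays away from $0$ and $\infty$. We prove the following.

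(a) **If the signals have finite energy, the nearest neighbor procedure is consistent whatever their distributions, whatever the covariance of the noise, and whatever the norm** (Theorem 6). The signals may also be displaced by arbitrary fixed vectors, so all normal pairs with a common covariance are included. The procedure is not modified and needs no knowledge of the noise.

(b) Let the signals range over a given set, with arbitrary distributions on it. If any procedure attains the least possible risk uniformly in the limit, then the nearest neighbor procedure does. This happens exactly when the set is totally bounded in the energy distance (Theorem 7).

(c) Finite energy is the exact condition in the detection problem, where $F=\gamma$ and $G=Q*\gamma$ is absolutely continuous with respect to $\gamma$. If the energy is infinite with positive probability, there are a norm and a constant $c$ for which the procedure is inconsistent (Theorem 8).

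The main step is Theorem 3, a substitute for Stone's lemma whose constants depend neither on the dimension nor on the norm. Section 2 contains the definitions. Sections 3 and 4 prove the inequality, first for neighborhoods of fixed radius and then for neighborhoods of fixed probability. Sections 5, 6 and 7 prove (a), (b) and (c). We do not give rates of convergence, nor do we determine which signals of infinite energy are tolerated by one particular norm.

## 2. The model and the notions of consistency.

Let $\mathcal X\ne\{0\}$ be a separable Banach space with norm $\|\cdot\|$ and closed balls $B(z,r)$. Let $\gamma$ be a centered Gaussian measure whose support is $\mathcal X$, and let $\gamma_a$ be its translate by $a$. The facts in the next two paragraphs are standard [14].

For $a\in\mathcal X$ put
$$|a|=\sup\{\ell(a):\ \ell\in\mathcal X^*,\ \textstyle\int\ell^2d\gamma\le1\}.$$
We call $|a|^2$ the *energy* of $a$. The vectors of finite energy form a separable Hilbert space $H$, the Cameron–Martin space, which is dense in $\mathcal X$. If $(e_i)$ is an orthonormal basis of $H$ and the $\zeta_i$ are independent standard normal, then $\sum\zeta_ie_i$ converges almost surely in $\mathcal X$ and has law $\gamma$. For $h\in H$,
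$$d\gamma_h/d\gamma=\Lambda_h=\exp(\hat h-|h|^2/2),$$
where $h\mapsto\hat h$ is a linear isometry of $H$ onto the closure of $\mathcal X^*$ in $L^2(\gamma)$. The $\Lambda_h$ span a dense subspace of $L^2(\gamma)$. For the standard normal law on $\mathbb R^p$, $|\cdot|$ is the Euclidean norm. There we shall use the Poincaré inequality $\operatorname{Var}\phi\le E|\nabla\phi|^2$, and the bound $\Pr(\phi>E\phi+t)\le e^{-t^2/2C^2}$ for $C$-Lipschitz $\phi$.

The function $r\mapsto\log\gamma(B(z,r))$ is finite and concave on $(0,\infty)$. It follows that $\gamma(B(z,r))$ increases strictly and continuously from $0$ to $1$. For $0<u<1$ we write
$$B_u(z)=B(z,R_u(z))$$
for the ball about $z$ of $\gamma$-probability $u$. Note that $R_u(z)\to0$ as $u\to0$. Spheres are null for every measure $P*\gamma$, so ties in distance have probability zero.

We write $E_1$ and $E_2$ for expectations when $Z$ comes from $F$ and from $G$. The samples and $Z$ are independent. Limits are taken as $m,n\to\infty$ with $m/n$ and $n/m$ bounded, $k\to\infty$ and $k/(m+n)\to0$. The first definition is that of [1].

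**Definition 1.** Suppose $(F+G)\{f=cg\}=0$. A sequence of procedures is *consistent with $L(c)$* at $(F,G)$ if its probability of making the same decision as $L(c)$ tends to $1$, whichever population $Z$ comes from.

If $\alpha$ and $\beta$ are the probabilities of error under $F$ and $G$, we call $\alpha+c\beta$ the *risk*. It is minimized by $L(c)$.

**Definition 2.** A sequence of procedures is *uniformly consistent in risk* over a class of pairs $(F,G)$ if the excess of its risk over that of $L(c)$ tends to $0$ uniformly on the class.

Both notions are governed by one quantity. Put
$$\eta=\frac{dF}{d(F+G)},\qquad V=\frac{M/m}{M/m+N/n},\qquad \Delta(F,G)=E_1|V-\eta(Z)|+E_2|V-\eta(Z)| .$$
The procedure $L(c)$ compares $\eta$ with $c/(1+c)$, and the nearest neighbor procedure compares $V$ with the same number. They can disagree only if $|\eta-c/(1+c)|\le|V-\eta|$. Hence $\Delta(F,G)\to0$ implies consistency with $L(c)$, and the excess risk is always at most $(1+c)\Delta(F,G)$.

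**Definition 3.** A family $\mathcal P$ of probability measures on $\mathcal X$ is *tight in energy* if for every $\varepsilon>0$ there are finitely many points $a_i\in\mathcal X$ such that
$$P\{s:\ |s-a_i|\le\varepsilon\text{ for some }i\}\ge1-\varepsilon\qquad\text{for all }P\in\mathcal P .$$

Since $H$ is separable, every finite family of measures carried by $H$, or by countably many translates of $H$, is tight in energy.

## 3. Neighborhoods of fixed radius.

In this section and in Lemma 2, $\gamma$ is the standard normal law on $\mathbb R^p$, with density $\varphi$, and $\|\cdot\|$ is an arbitrary norm. Expectations of functions on $\mathbb R^p$ refer to $\gamma$. Let $\nu$ be a finite nonzero measure, let $F=\nu*\gamma$, and put
$$q_r(z)=\gamma(B(z,r)),\qquad \psi_r=-\log q_r,\qquad W_r(z)=\log\frac{F(B(z,r))}{\gamma(B(z,r))}.$$
The last part of the following lemma says that a population to which signal has been added is not overrepresented, on the average, near an observation of pure noise.

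**Lemma 1.** *For every $r>0$:*

*(a) $\psi_r$ is smooth and even, and $0\le\nabla^2\psi_r\le I$;*

*(b) $W_r(z)+|z|^2/2$ is convex;*

*(c) the function $b_r(s)=\int q_r(z-s)\,q_r(z)^{-1}\varphi(z)\,dz$ is even, log-concave and at most $1$, so that*
$$Ee^{W_r}=\int b_r\,d\nu\le\nu(\mathbb R^p).$$

*Proof.* We have
$$\frac{q_r(z)}{\varphi(z)}=\int_{\|v\|\le r}e^{-\langle z,v\rangle-|v|^2/2}\,dv ,\tag{1}$$
which is smooth, even and log-convex. On the other hand, marginals of log-concave functions are log-concave (Prékopa [15]), so $q_r$ is log-concave. This gives (a).

By (1), $q_r(z-s)e^{|z|^2/2}$ is log-convex in $z$ for each $s$. Hölder's inequality shows that its integral with respect to $\nu(ds)$, which is $F(B(z,r))e^{|z|^2/2}$, is log-convex too. Adding the convex function $\psi_r$ to the logarithm gives (b).

The integrand in (c) is the product of $q_r(z-s)$ and $\varphi(z)/q_r(z)$, and both factors are log-concave in $(z,s)$. So $b_r$ is log-concave. It is even and $b_r(0)=1$, whence $b_r(s)=\sqrt{b_r(s)b_r(-s)}\le1$. ∎

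## 4. Neighborhoods of fixed probability.

The nearest neighbor procedure lets the radius depend on $z$. In high dimension this is a serious matter. The function $\psi_r$ may have a very large standard deviation $\sigma$, so that $R_u(z)$ selects among some $\sigma$ essentially different radii. Lemma 1 says that few of these radii are bad for a typical $z$. It does not say that the selected one is good.

The idea is to move $z$ along a short random segment. The segment is chosen so that the law of $z$ hardly changes, while the selected radius runs through a number of values proportional to $\sigma$. Little time can then be spent at the bad ones. Averaging over small admissible displacements is the stratification method of [16]. The choice of direction is suggested by the use of Stein kernels in [17] and [18].

**Lemma 2.** *Let $\mathcal I\subset(0,\infty)$ be a compact interval, and suppose that $Ee^{W_r}\le A$ for all $r\in\mathcal I$. Then for $0<u<1$ and $\varepsilon>0$,*
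$$\gamma\{z:\ R_u(z)\in\mathcal I,\ \ F(B_u(z))>8\varepsilon^{-60}Au\}\le40\varepsilon .$$

*Proof.* We may take $A=1$ and $\varepsilon<1/40$. Call the set in question $\Omega$, and put $\lambda=\log(1/u)$.

*Step 1. A scale of radii.* By Lemma 1(a), $\psi_r(0)\le\psi_r(z)\le\psi_r(0)+|z|^2/2$. Hence $E\psi_r$ decreases continuously from $\infty$ to $0$ as $r$ increases. For each integer $j>-\lambda$ choose $r_j$ with $E\psi_{r_j}=\lambda+j$, and abbreviate $\psi_{r_j}$ to $\psi_j$. For $j\le-\lambda$ put $r_j=\infty$ and $\psi_j=0$.

For $i<j$ the difference $D=\psi_j-\psi_i$ is nonnegative and satisfies $\nabla^2D\le I$. Thus $0\le D(z-\nabla D(z))\le D(z)-|\nabla D(z)|^2/2$. Consequently
$$|\nabla D|^2\le2D,\qquad \sqrt D\ \text{ is }2^{-1/2}\text{-Lipschitz},\qquad \operatorname{Var}D\le2ED\le 2(j-i).\tag{2}$$
In particular $D_j=\psi_{j+1}-\psi_j$ has $ED_j\le1$ and $ED_j^2\le3$, and
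$$D_j(z)\le2D_j(y)+1\qquad\text{when }|z-y|\le1.\tag{3}$$

Let $j(z)$ be the index $j$ for which $\psi_j(z)\le\lambda<\psi_{j+1}(z)$. Let $r_j^*$ be the point of $\mathcal I$ nearest to $r_j$ (the right endpoint if $r_j=\infty$), and write $W_j=W_{r_j^*}$. If $z\in\Omega$ and $j=j(z)$, then $R_u(z)\le r_j^*\le r_j$, so
$$F(B_u(z))\le F(B(z,r_j^*))\le e^{W_j(z)-\psi_j(z)}\le u\,e^{W_j(z)+D_j(z)} .$$
With $K=20\log(1/\varepsilon)$, we conclude that
$$W_{j(z)}(z)+D_{j(z)}(z)>3K+2\qquad\text{for }z\in\Omega.\tag{4}$$

*Step 2. The range of $j(z)$.* Put
$$\sigma^2=\operatorname{Var}\psi_0,\qquad \tau=\max(\sigma,\varepsilon^{-3}),\qquad J=\lceil\tau/\varepsilon\rceil\le2\tau/\varepsilon .$$
By (2), $\operatorname{Var}\psi_{\pm J}\le2\sigma^2+4J$. If $j(z)\ge J$, then $\psi_J(z)\le\lambda=E\psi_J-J$. If $j(z)<-J$, then $\psi_{-J}(z)>\lambda$; this requires $J<\lambda$, and then $\lambda=E\psi_{-J}+J$. By Chebyshev's inequality, the set $\Omega'=\Omega\cap\{-J\le j(z)<J\}$ satisfies
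$$\gamma(\Omega)\le\gamma(\Omega')+4\sigma^2/J^2+8/J\le\gamma(\Omega')+12\varepsilon^2.\tag{5}$$

*Step 3. Bad radii are rare.* Say that $j$ is *marked at* $y$ if $W_j(y)>K$ or $D_j(y)>K$. By Markov's inequality, and Gaussian concentration for $\sqrt{D_j}$, this has probability at most
$$e^{-K}+e^{-(\sqrt K-1)^2}\le4e^{-K/2}=4\varepsilon^{10}.$$
Define
$$T(y)=\sum_{j=-J}^{J-1}(2D_j(y)+1)\,\mathbf 1\{j\text{ is marked at }y\}.$$
Since $E(2D_j+1)^2\le17$, Schwarz's inequality gives
$$ET\le2J\cdot9\varepsilon^5\le36\,\tau\varepsilon^4.\tag{6}$$
By (4), $T\ge1$ on $\Omega'$. If $\sigma\le\varepsilon^{-3}$, it follows that $\gamma(\Omega')\le36\varepsilon$, and (5) finishes the proof. From now on let $\sigma=\tau>\varepsilon^{-3}$.

*Step 4. The random segment.* Let $(\omega_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^p$. Put
$$a_t=E[\nabla\psi_0(\omega_1)\mid\omega_t],\qquad \alpha_t^2=E|a_t|^2 .$$
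Itô's formula gives $\psi_0(\omega_1)-E\psi_0=\int_0^1\langle a_t,d\omega_t\rangle$, so that $\int_0^1\alpha_t^2dt=\sigma^2$. Define
$$\xi=\frac1\sigma\int_0^1a_t\,dt,\qquad z_\theta=\omega_1+\theta\xi\quad(0\le\theta\le\varepsilon).$$
Then $E|\xi|^2\le1$.

For any adapted drift $v$, the law of the process $\omega_t+\int_0^tv_s\,ds$ has relative entropy at most $\frac12E\int_0^1|v_t|^2dt$ with respect to Wiener measure [19, Proposition 1]. Taking $v_t=\theta a_t/\sigma$ and applying Pinsker's inequality, we get
$$|\Pr(z_\theta\in C)-\gamma(C)|\le\theta/2\qquad\text{for every Borel set }C.\tag{7}$$

We next estimate the slope of $\psi_j$ along the segment. The map $\nabla\psi_0$ is $1$-Lipschitz. Given $\omega_t$, the variable $\langle a_1,a_t\rangle$ is therefore an $|a_t|$-Lipschitz function of $\omega_1-\omega_t$ with mean $|a_t|^2$. Also $a_t$ is a $1$-Lipschitz function of $\omega_t$, so $\operatorname{Var}|a_t|^2\le4\alpha_t^2$ by the Poincaré inequality. Together these give $E|\langle a_1,a_t\rangle-\alpha_t^2|\le3\alpha_t$. Integrating in $t$ and using $\int\alpha_tdt\le\sigma$,
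$$E\,|\langle\nabla\psi_0(z_0),\xi\rangle-\sigma|\le3 .$$
For $|j|\le J$, (2) gives $|\nabla\psi_j-\nabla\psi_0|^2\le2(\psi_J-\psi_{-J})$, and the right side has mean at most $4J$. Therefore
$$E\max_{|j|\le J}|\langle\nabla\psi_j(z_0),\xi\rangle-\sigma|\le3+2\sqrt J\le6\varepsilon\sigma.\tag{8}$$

*Step 5. Time spent in $\Omega'$.* Let $\mathcal G$ be the event that
$$|\xi|\le1/\varepsilon,\qquad T(z_0)\le\sigma\varepsilon^2,\qquad T(z_\varepsilon)\le\sigma\varepsilon^2,\qquad \min_{|j|\le J}\langle\nabla\psi_j(z_0),\xi\rangle\ge\sigma/2 .$$
By (6), (7), (8) and Markov's inequality, $\mathcal G$ fails with probability at most
$$\varepsilon^2+36\varepsilon^2+(36\varepsilon^2+\varepsilon/2)+12\varepsilon\le15\varepsilon .$$

Suppose $\mathcal G$ occurs. The segment then has length at most $1$. If $j$ is marked at neither endpoint, then on the whole segment $W_j\le K+1/8$ by Lemma 1(b), and $D_j\le2K+1$ by (3). So by (4), whenever $z_\theta\in\Omega'$, the index $j(z_\theta)$ is marked at one of the endpoints.

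Fix $j$ with $-J\le j<J$, and an endpoint $y$ at which it is marked. If $j(z_\theta)=j$, then by (3)
$$\lambda-(2D_j(y)+1)\le\psi_j(z_\theta)\le\lambda .$$
But $\theta\mapsto\psi_j(z_\theta)$ is convex and has initial slope at least $\sigma/2$. These inequalities can therefore hold only on a set of $\theta$ of length at most $(2/\sigma)(2D_j(y)+1)$. Summing over $j$, we find that $\{\theta:z_\theta\in\Omega'\}$ has length at most
$$(2/\sigma)\,(T(z_0)+T(z_\varepsilon))\le4\varepsilon^2 .$$

Finally, by (7),
$$\gamma(\Omega')\le\frac\varepsilon2+\frac1\varepsilon\int_0^\varepsilon\Pr(z_\theta\in\Omega')\,d\theta\le\frac\varepsilon2+15\varepsilon+4\varepsilon .$$
With (5), this proves the lemma. ∎

We return to the general space $\mathcal X$.

**Theorem 3.** *For every finite measure $\nu$ on $\mathcal X$, every $0<u<1$ and every $t>0$,*
$$\gamma\{z:\ (\nu*\gamma)(B_u(z))>t\,u\}\le42\,\bigl(\nu(\mathcal X)/t\bigr)^{1/60}.$$

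*Proof.* We may assume $\nu(\mathcal X)=1$. If $\mathcal X$ is finite-dimensional, choose coordinates in which $\gamma$ is standard. Apply Lemma 2 with $A=1$, as Lemma 1(c) permits, and with $8\varepsilon^{-60}=t$. Then let $\mathcal I$ increase to $(0,\infty)$.

Otherwise, let $U_p=\sum_{i\le p}\zeta_ie_i\to U$ be the expansion of Section 2, and let $Z_p\to Z$ be an independent copy. Let $S$ have law $\nu$ and be independent of both. The span of the $e_i$ is dense, so there are measurable functions $S_p$ of $S$, with values in the span of $e_1,\dots,e_p$, such that $S_p\to S$.

Condition on the sequence $(Z_p)$. The distribution functions of $\|U_p-Z_p\|$ and $\|S_p+U_p-Z_p\|$ converge to $r\mapsto\gamma(B(Z,r))$ and $r\mapsto(\nu*\gamma)(B(Z,r))$. The convergence is uniform, because the limits are continuous. The first limit is strictly increasing, so the $u$-quantiles converge to $R_u(Z)$. Thus $(\nu*\gamma)(B_u(Z))$ is the almost sure limit of its $p$-dimensional counterparts, and Fatou's lemma completes the proof. ∎

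**Remark.** No effort has been made to improve the exponent. What matters is that the bound is the same for all spaces, all Gaussian measures and all $u$.

## 5. The nearest neighbor procedure and its consistency.

The plan is now that of Stone [2]: approximate by something continuous, and control the remainder by an inequality. The remainder must here be small in a special sense. Call a signed measure *$\delta$-small* if its total variation measure is dominated by $\nu*\gamma$ for some $\nu$ of mass at most $\delta$.

Let $|h|\le\varepsilon\le1$ and put $x=\hat h/\varepsilon$. By convexity of the exponential,
$$|\Lambda_h-1|\le(e^{\varepsilon|x|}-1)+\varepsilon^2/2\le\varepsilon e^{|x|}\le2\varepsilon(\Lambda_{h/\varepsilon}+\Lambda_{-h/\varepsilon}).$$
Hence for every $a\in\mathcal X$,
$$|\gamma_{a+h}-\gamma_a|\le2\varepsilon\,(\gamma_{a+h/\varepsilon}+\gamma_{a-h/\varepsilon}).\tag{9}$$

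Now let $\mathcal P$ be tight in energy. Take the points $a_i$ of Definition 3 for this $\varepsilon$, and divide the union of the sets $\{|s-a_i|\le\varepsilon\}$ into disjoint Borel cells $C_i\subset\{|s-a_i|\le\varepsilon\}$. Integrating (9) over the cells shows that, for every $P\in\mathcal P$,
$$P*\gamma-\sum_iP(C_i)\,\gamma_{a_i}\quad\text{is }5\varepsilon\text{-small}.\tag{10}$$

**Lemma 4.** *Let $\mathcal P$ be tight in energy, and let $f_P$ be the density of the $\gamma$-absolutely continuous part of $P*\gamma$. Then as $u\to0$,*
$$u^{-1}(P*\gamma)(B_u(z))-f_P(z)\to0$$
*in $\gamma$-probability, uniformly for $P\in\mathcal P$.*

*Proof.* For a signed measure $\mu$ whose absolutely continuous part has density $\mu'$, put $\mathcal R_u\mu(z)=u^{-1}\mu(B_u(z))-\mu'(z)$. This is linear in $\mu$. If $\mu$ is $\delta$-small, then Theorem 3 and Markov's inequality give, for all $u$ and $t$,
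$$\gamma\{|\mathcal R_u\mu|>2t\}\le42(\delta/t)^{1/60}+\delta/t.\tag{11}$$
In view of (10) and (11), it is enough to show that $\mathcal R_u\gamma_a\to0$ in probability for each fixed $a\in\mathcal X$.

Let $a\in H$. Choose $h\in H$ with $|a-h|\le\varepsilon$ and $\hat h\in\mathcal X^*$. Then $\Lambda_h$ is continuous, so $\mathcal R_u\gamma_h\to0$ pointwise. By (9), $\gamma_a-\gamma_h$ is $4\varepsilon$-small. Apply (11) and let $\varepsilon\to0$.

Let $a\notin H$, so that $\gamma_a$ is singular with respect to $\gamma$. There are functionals $\ell=\hat h\in\mathcal X^*$ with $|h|=1$ for which $d=\ell(a)$ is as large as we please. On the half-space $C=\{\ell<d/2\}$ we have $1\le e^{d/2-\ell}$, so
$$\mathbf 1_C\,\gamma_a\le e^{d/2-\ell}\,\gamma_a=e^{(1-d)/2}\,\gamma_{a-h}.$$
Thus $\mathbf 1_C\gamma_a$ is $e^{(1-d)/2}$-small. If $z\in C$, then $B_u(z)\subset C$ for small $u$, and then $\mathcal R_u\gamma_a(z)=\mathcal R_u(\mathbf 1_C\gamma_a)(z)$. Since $\gamma(C)\to1$ as $d\to\infty$, (11) again gives the result. ∎

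The balls $B_u$ are defined by the unknown $\gamma$, while the procedure uses a ball determined by the sample. The next lemma connects the two.

**Lemma 5.** *Let $Z$ have law $\gamma$ and be independent of the samples, and put $u=k/(m+n)$. Let $F$, $G$ and the nonnegative functions $f$, $g$ be allowed to depend on $(m,n)$. Suppose that $\log(f(Z)+g(Z))$ is bounded in probability, and that for each fixed $t>0$,*
$$\frac{F(B_{tu}(Z))}{tu}-f(Z)\to0,\qquad\frac{G(B_{tu}(Z))}{tu}-g(Z)\to0$$
*in probability. Then $V-f(Z)/(f(Z)+g(Z))\to0$ in probability.*

*Proof.* Put $\pi=m/(m+n)$ and $w=\pi f(Z)+(1-\pi)g(Z)$. Let $M_t$ and $N_t$ be the numbers of $X$'s and $Y$'s in $B_{tu}(Z)$. Given $Z$, they are binomial, with variances no greater than their means. Since $k\to\infty$,
$$M_t/k-t\pi f(Z)\to0,\qquad (M_t+N_t)/k-tw\to0\tag{12}$$
in probability.

Fix $0<\delta<1/2$. Choose $C$ so that $1/C\le w\le C$ with probability at least $1-\delta$. There is a finite set of positive numbers which contains, for each such $w$, two members $t'$ and $t''$ with
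$$1-2\delta\le t'w\le1-\delta,\qquad1+\delta\le t''w\le1+2\delta .$$
Apply (12) to all members of this set. With probability at least $1-\delta-o(1)$, we have $M_{t'}+N_{t'}<k<M_{t''}+N_{t''}$, hence $M_{t'}\le M\le M_{t''}$, and hence $|M/k-\pi f(Z)/w|\le3\delta$.

Finally, $V$ and $f/(f+g)$ are the images of $M/k$ and $\pi f/w$ under the map
$$x\mapsto\frac{x/\pi}{x/\pi+(1-x)/(1-\pi)} .$$
Its derivative on $[0,1]$ is bounded, because $\pi$ stays away from $0$ and $1$. ∎

**Theorem 6.** *Let $\gamma$ be a centered Gaussian measure of full support on a separable Banach space, and let $\mathcal P$ be tight in energy. Let $m,n\to\infty$ with $m/n$ and $n/m$ bounded, $k\to\infty$ and $k/(m+n)\to0$. Then*
$$\sup_{P,Q\in\mathcal P}\Delta(P*\gamma,\,Q*\gamma)\to0 .$$
*In particular, let $P$ and $Q$ be any two probability measures carried by $H$, or by countably many translates of $H$. Then the risk of the nearest neighbor procedure for $F=P*\gamma$ and $G=Q*\gamma$ tends to that of $L(c)$, and the procedure is consistent with $L(c)$ whenever $(F+G)\{f=cg\}=0$.*

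*Proof.* Let $P$ and $Q$ vary in $\mathcal P$ with $(m,n)$ in any manner. By symmetry it suffices to show that $E_1|V-\eta|\to0$. Fix $\varepsilon$, and take the points $a_1,\dots,a_l$ and the cells of (10). Let $E^{(i)}$ denote expectation when $Z$ has law $\gamma_{a_i}$, the samples being unchanged. Then
$$E_1|V-\eta|\le5\varepsilon+\sum_iP(C_i)\,E^{(i)}|V-\eta| .$$
The terms with $P(C_i)<\varepsilon/l$ contribute at most $\varepsilon$. It remains to show, for fixed $i$, that $E^{(i)}|V-\eta|\to0$ along those $(m,n)$ for which $P(C_i)\ge\varepsilon/l$. The procedure and the tightness of $\mathcal P$ are unaffected by translation, so we may take $a_i=0$.

Put $f=f_P$ and $g=f_Q$. For $|h|\le1$ and any Borel set $C$, Schwarz's inequality gives
$$\gamma(C)^2\le\gamma_h(C)\int\Lambda_h^{-1}d\gamma\le e\,\gamma_h(C).$$
Integrating over $h\in C_i$ yields $(\varepsilon/l)\gamma(C)^2\le e\int_Cf\,d\gamma$. With $C=\{f<\delta\}$ this becomes
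$$\gamma\{f<\delta\}\le(e\,l\,\delta/\varepsilon)^{1/2}.$$
Also $\int(f+g)\,d\gamma\le2$. So $\log(f+g)$ is bounded in $\gamma$-probability. Moreover $f>0$ almost everywhere, whence $\eta=f/(f+g)$ $\gamma$-almost everywhere. Lemma 4 supplies the other hypothesis of Lemma 5, which now gives $E^{(i)}|V-\eta|\to0$. ∎

**Remarks.** (1) In the Brownian example of Section 1, the theorem applies with the uniform distance and with every $L^q$ distance, $1\le q<\infty$. No moment of the energy is required.

(2) Point masses $P$ and $Q$ give two normal populations with covariance that of $\gamma$ and arbitrary means. If the means differ by a vector of infinite energy, the populations are singular, and both probabilities of error tend to zero.

(3) Some unequal covariances are covered. Let $F$ and $G$ be the laws of $a+\sum\zeta_ie_i$ and $b+\sum\sqrt{1+t_i}\,\zeta_ie_i$, where $a,b\in\mathcal X$, $t_i>-1$ and $\sum|t_i|<\infty$. Take $\sum\sqrt{1-t_i^-}\,\zeta_ie_i$ as the noise; its vectors of finite energy are still those of $H$. Take $a+\sum\sqrt{t_i^-}\,\zeta_i'e_i$ and $b+\sum\sqrt{t_i^+}\,\zeta_i'e_i$ as the signals, with new independent normal variables $\zeta_i'$. They lie in $a+H$ and $b+H$, so the theorem applies.

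(4) Suppose that, on some class of pairs drawn from $\mathcal P$, $(F+G)\{|\eta-c/(1+c)|\le\delta\}$ tends to zero uniformly as $\delta\to0$. Then the probability of agreement with $L(c)$ tends to $1$ uniformly on that class. This is uniform consistency in the sense of [1].

## 6. Uniform consistency.

A statistician who knew the noise, and knew a set in which the signals must lie, might hope for a uniform guarantee in cases where the nearest neighbor procedure offers none. There are no such cases.

**Theorem 7.** *Let $\gamma$, $m$, $n$ and $k$ be as in Theorem 6, let $c>0$, and let $\mathcal S\subset\mathcal X$ be a nonempty Borel set. Consider all pairs $(P*\gamma,Q*\gamma)$ with $P$ and $Q$ carried by $\mathcal S$. The following are equivalent.*

*(a) For each $\varepsilon>0$, finitely many sets $\{s:|s-a|\le\varepsilon\}$ cover $\mathcal S$.*

*(b) The nearest neighbor procedure is uniformly consistent in risk over these pairs.*

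*(c) Some sequence of procedures, which may depend on $\gamma$ and $\mathcal S$, is uniformly consistent in risk over these pairs.*

*Proof.* Theorem 6 shows that (a) implies (b), and (b) implies (c) trivially. Suppose (a) fails. Then there are $\delta>0$ and $s_1,s_2,\ldots\in\mathcal S$ with $|s_i-s_j|>\delta$ for $i\ne j$. Fix $m$, $n$ and a procedure, and let $\phi$ be its probability of choosing $F$, as a function of the $m+n+1$ observations. We show that its worst excess risk is at least a positive number depending only on $\delta$ and $c$.

First suppose that infinitely many $s_j$ lie within a bounded energy distance of one point. Passing to a subsequence, write $s_j=a+h_j$ with $h_j\to0$ weakly in $H$. The $\Lambda_{h_j}$ are bounded in $L^2(\gamma)$, and $\int\Lambda_{h_j}\Lambda_h\,d\gamma=e^{\langle h_j,h\rangle}\to1$ for each $h\in H$. So $\Lambda_{h_j}\to1$ weakly. The same argument applies to finite powers of $\gamma$. Hence every power of $\gamma_{s_j}$ converges, on bounded measurable functions, to the same power of $\gamma_a$.

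Take $F=\gamma_{s_i}$ and $G=\gamma_{s_j}$, and let $j\to\infty$ and then $i\to\infty$. The risk tends to $(1-\bar\phi)+c\bar\phi\ge\min(1,c)$, where $\bar\phi$ is the mean of $\phi$ when all observations come from $\gamma_a$. On the other hand, for $i\neq j$ some linear functional of variance one separates the two means by more than $\delta$. So the risk of $L(c)$ is at most the least risk for $N(0,1)$ against $N(\delta,1)$, which is less than $\min(1,c)$.

In the remaining case we use a random labelling, as in [3]. For any $l$ we can find $2l$ of the $s_j$ whose mutual energy distances are as large as we please. Let $P$ be uniform on $l$ of them, and $Q$ on the others. The $2l$ translates of $\gamma$ are as nearly singular as we please, so the risk of $L(c)$ can be made arbitrarily small for all such divisions at once.

Now choose the division uniformly at random. The $m+n+1$ signals are distinct except with probability at most $(m+n+1)^2/l$. Given that they are distinct, they are uniformly distributed over all tuples of distinct points, whichever population $Z$ comes from. The average risk of $\phi$ is therefore at least $\min(1,c)-o(1)$ as $l\to\infty$. In both cases (c) fails. ∎

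## 7. Signals of infinite energy.

A random signal may have infinite energy and yet be so faint that $Q*\gamma$ is absolutely continuous with respect to $\gamma$. It then contributes to the likelihood ratio. We shall show that, for a suitable norm, the nearest neighbor procedure overlooks this contribution altogether.

Since the norm is now to vary, we work in coordinates. Let $\gamma$ be the law of a sequence of independent standard normal variables, so that $H=\ell^2$. Call a separable Banach space of sequences *admissible* if it has $\gamma$-probability one, the coordinates are continuous on it, and the finitely supported sequences form a dense subspace. On each such space $\gamma$ is a Gaussian measure of full support. If $Q*\gamma\ll\gamma$, then each such space carries $Q*\gamma$, and therefore also $Q$. Norms built from long blocks of equal weights go back to Preiss [4].

**Theorem 8.** *Let $F=\gamma$ and $G=Q*\gamma\ll\gamma$. Let $m=n$, and let $k(n)$ be nondecreasing, with $k\to\infty$ and $k/n\to0$. Then $\Delta(F,G)\to0$ in every admissible space if and only if $Q(\ell^2)=1$.*

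*More precisely, let $Q(\ell^2)<1$. Let $Q_0$ be the restriction of $Q$ to $\ell^2$, and let $g_0$ be the $\gamma$-density of $Q_0*\gamma$. There is an admissible space in which, along a subsequence of sample sizes,*
$$V\to\frac1{1+g_0(Z)}$$
*in probability, whichever population $Z$ comes from. For some $c$ with $(F+G)\{f=cg\}=0$, the procedure is then not consistent with $L(c)$.*

*Proof.* Sufficiency is contained in Theorem 6. Assume $Q(\ell^2)<1$, and put $Q_1=Q-Q_0$ and $G_1=Q_1*\gamma$.

*A one-dimensional estimate.* Let $b_\rho$ be the function of Lemma 1(c) for $p=1$ and intervals of half-length $\rho$. We claim that for some $\kappa>0$,
$$b_\rho(s)\le\exp(-\kappa\min(s^2,1))\qquad(1\le\rho\le2,\ s\in\mathbb R).\tag{13}$$
Indeed, $b_\rho(s)=\int\varphi(y-s)\chi_\rho(y)\,dy$, where $\chi_\rho(y)=\int_{y-\rho}^{y+\rho}(\varphi/q_\rho)(z)\,dz$. By (1), $\chi_\rho$ is even, log-concave and positive, and it vanishes at infinity. It is continuous in $\rho$ and uniformly bounded for $1\le\rho\le2$. Hence $b_\rho''(s)$ is jointly continuous, and
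$$b_\rho''(0)=\int(y^2-1)\,(\chi_\rho(y)-\chi_\rho(1))\,\varphi(y)\,dy<0 .$$
Since $b_\rho(0)=1$ and $b_\rho'(0)=0$, compactness gives (13) for small $s$. As $b_\rho$ is nonincreasing in $|s|$, (13) holds for all $s$ after $\kappa$ is decreased.

*The space.* For $Q_1$-almost every $s$ we have $\sum\min(s_i^2,1)=\infty$. Choose integers $0=p_0<p_1<\cdots$, with $p_j\ge2p_{j-1}$, such that the blocks $I_j=\{p_{j-1}+1,\dots,p_j\}$ satisfy
$$Q_1\Bigl\{\sum_{i\in I_j}\min(s_i^2,1)<j\Bigr\}\le1/j.\tag{14}$$
Write $[x]_j=\max_{i\in I_j}|x_i|$. Put $d_1=1$, and choose $0<d_{j+1}\le d_j/2$ so small that
$$\gamma\{d_{j+1}[x]_{j+1}>d_j/2\}\le2^{-j}.$$
Let $\mathcal X$ consist of the sequences with $d_j[x]_j\to0$, normed by $\sup_jd_j[x]_j$. By the Borel–Cantelli lemma it is admissible.

Fix $j\ge2$. Let primes denote balls and marginal measures in the first $p_j$ coordinates. The set $A_j=\{x:\sup_{l>j}d_l[x]_l\le d_j/2\}$ depends only on the other coordinates, and $\gamma(A_j)\ge1-2^{1-j}$. Thus for $z\in A_j$ and $r\ge d_j$,
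$$\gamma(B(z,r))\ge\tfrac12\gamma'(B'(z,r)),\qquad G_1(B(z,r))\le G_1'(B'(z,r)).\tag{15}$$

*The critical sample sizes.* Put $\psi'_r(z)=-\log\gamma'(B'(z,r))$. By Lemma 1(a), $|\nabla\psi_r'(z)|\le|z|$ on $\mathbb R^{p_j}$, so $\operatorname{Var}\psi'_r\le p_j$. The ball $B'(z,r)$ is a product of intervals, so $\psi_r'$ is a sum over the coordinates. Keeping only those in $I_j$, we find
$$E\psi'_{d_j}-E\psi'_{2d_j}\ge\kappa_1p_j$$
with an absolute constant $\kappa_1>0$. Define $u_j$ by letting $\log(1/u_j)$ be the average of these two expectations. Then $u_j\to0$.

Let $v_j$ be any sequence with $v_j/u_j$ bounded away from $0$ and $\infty$. By Chebyshev's inequality, the radius of $B'_{2v_j}(z)$ lies in $[d_j,2d_j]$ with probability tending to one. When it does, and $z\in A_j$, (15) gives
$$G_1(B_{v_j}(z))\le G_1'(B'_{2v_j}(z)).$$
For $r\in[d_j,2d_j]$, the expectation of $G_1'(B'(z,r))/\gamma'(B'(z,r))$ is the $Q_1$-integral of a product of one-dimensional factors $b_\rho(s_i)$. Every factor is at most $1$, and those with $i\in I_j$ have $1\le\rho\le2$. By (13) and (14), the expectation is at most $1/j+e^{-\kappa j}$. Lemma 2, with $\mathcal I=[d_j,2d_j]$ and this value of $A$, now shows that
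$$G_1(B_{v_j}(z))/v_j\to0\quad\text{in }\gamma\text{-probability}.\tag{16}$$

*Conclusion.* The sequence $k(n)/2n$ tends to zero, and since $k$ is nondecreasing it never falls by more than half in one step. So there are $n_j\to\infty$ with $u_j/2\le k(n_j)/2n_j\le u_j$ for large $j$. By (16), and by Lemma 4 applied to a multiple of $Q_0$, the hypotheses of Lemma 5 hold along $(n_j)$ with the functions $1$ and $g_0$. Hence $V\to1/(1+g_0(Z))$ in probability when $Z$ has law $\gamma$. Since $G\ll\gamma$, the same is true when $Z$ has law $G$.

But $\eta=1/(1+g_0+g_1)$, where the density $g_1$ of $G_1$ is positive on a set of positive measure. By Fubini's theorem, $\gamma\{g_0<1/c<g_0+g_1\}>0$ for uncountably many $c$. We may choose one of them for which $\gamma\{g_0+g_1=1/c\}=0$. For this $c$ the probability of disagreement with $L(c)$ does not tend to zero. ∎

**Remark.** Let $F$ have independent standard normal coordinates, and let $G$ have independent normal coordinates with means $0$ and variances $1+t_i$, where $t_i\ge0$ and $\sum t_i^2<\infty$. The two populations are equivalent, by Kakutani's theorem. If $\sum t_i<\infty$, the nearest neighbor procedure is consistent in every admissible space. If $\sum t_i=\infty$, then $Q(\ell^2)=0$ and $g_0=0$. In that case there is an admissible space in which, for every $c$ and along a subsequence of sample sizes, the procedure assigns $Z$ to $F$ with probability tending to one, whichever population $Z$ comes from.

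## References

[1] E. Fix and J. L. Hodges, Jr., *Discriminatory analysis. Nonparametric discrimination: consistency properties*, Report 4, Project 21-49-004, USAF School of Aviation Medicine, 1951.

[2] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.* 5 (1977), 595–645.

[3] L. Devroye, "Any discrimination rule can have an arbitrarily bad probability of error for finite sample size," *IEEE Trans. Pattern Anal. Mach. Intell.* 4 (1982), 154–157.

[4] D. Preiss, "Gaussian measures and the density theorem," *Comment. Math. Univ. Carolin.* 22 (1981), 181–193.

[5] F. Cérou and A. Guyader, "Nearest neighbor classification in infinite dimension," *ESAIM Probab. Stat.* 10 (2006), 340–355.

[6] D. Preiss, E. Riss and J. Tišer, "A set of positive Gaussian measure with uniformly zero density everywhere," *J. Eur. Math. Soc.* 23 (2021), 2439–2466.

[7] V. G. Pestov, "Universal consistency of the k-NN rule in metric spaces and Nagata dimension. III," arXiv:2512.17058.

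[8] J. Tišer, "Differentiation theorem for Gaussian measures on Hilbert space," *Trans. Amer. Math. Soc.* 308 (1988), 655–666.

[9] "The Lebesgue differentiation theorem in infinite dimensions," arXiv:2612.15441.

[10] G. Biau, F. Bunea and M. H. Wegkamp, "Functional classification in Hilbert spaces," *IEEE Trans. Inform. Theory* 51 (2005), 2163–2172.

[11] S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss, "Universal Bayes consistency in metric spaces," *Ann. Statist.* 49 (2021), 2129–2150.

[12] A. Baíllo and A. Cuevas, "Supervised functional classification: a theoretical remark and some comparisons," arXiv:0806.2831.

[13] A. Baíllo, A. Cuevas and J. A. Cuesta-Albertos, "Supervised classification for a family of Gaussian functional models," *Scand. J. Statist.* 38 (2011), 480–498.

[14] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[15] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)* 34 (1973), 335–343.

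[16] Yu. A. Davydov, M. A. Lifshits and N. V. Smorodina, *Local Properties of Distributions of Stochastic Functionals*, American Mathematical Society, 1998.

[17] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields* 143 (2009), 1–40.

[18] I. Nourdin and F. G. Viens, "Density formula and concentration inequalities with Malliavin calculus," *Electron. J. Probab.* 14 (2009), 2287–2309.

[19] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013), 885–899.
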